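# A Tight Population–Time Tradeoff for Symmetric Privacy-Preserving Collaborative Learning in Multiarmed Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines how many agents are needed to learn the best of $K$ arms when each agent remembers only its preferred arm and each reported preference satisfies $\varepsilon$-local differential privacy (LDP). We consider populations of at least $K$ agents, initially spread evenly over the arms. The algorithms are *symmetric*: all agents follow one rule, which ignores the identities of senders and treats all arm labels alike. Fix $\varepsilon\le1$ and a lower bound $\mu\le1/2$ on the quality gap. For large $K$ and every deadline $\ln^2K\le T\le\exp(K^{1/4})$, we prove that the smallest population that can agree on the best arm at time $T$ has size $\Theta(K^2/(\varepsilon^2\ln(KT)))$. The lower bound allows arbitrary, adaptively chosen LDP mechanisms. The upper bound is attained by a plurality rule with a quorum. We also prove that PPCL, the symmetric algorithm of Chen *et al.*, needs $\Omega(K^4/\varepsilon^2)$ agents for the same task.**

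***Index Terms*—Collaborative learning, local differential privacy (LDP), lower bounds, multiarmed bandits (MAB), symmetry breaking.**

## I. Introduction

Internet-of-Things devices often have to choose among many channels, servers or settings while storing almost nothing. A single learner with finite memory cannot settle on the best option [2], but a group can, because the distribution of its preferences acts as a shared memory. Without privacy, $O(K)$ agents suffice to learn the best of $K$ arms at a fixed quality gap [3].

Chen *et al.* [1] introduced a locally private version of this problem, together with an algorithm called PPCL. An agent collects perturbed preferences from the group, estimates the popularity of each arm, and tries an arm drawn in proportion to these estimates. Their estimation guarantee [1, Lemma 2] is nontrivial only when the number of agents is $N=\Omega(K^6\ln K/(\varepsilon^2\mu^2))$, where $\mu$ is a lower bound on the gap. How much of the increase from $K$ to $K^6\ln K$ is forced by privacy?

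We answer this question for symmetric algorithms, a class that contains PPCL. Agents store only their preferences, follow a common rule, and use neither the identities of senders nor an ordering of the arms. Let $N^*(K,T)$ be the least $N\ge K$ for which such an algorithm, started from evenly spread preferences, makes all agents prefer the best arm at time $T$ with probability at least $2/3$. For fixed $\varepsilon\le1$ and $\mu\le1/2$ and large $K$, we prove

$$N^*(K,T)=\Theta\!\left(\frac{K^2}{\varepsilon^2\ln(KT)}\right),\qquad \ln^2K\le T\le \exp(K^{1/4}), \tag{1}$$

with absolute implied constants.

In particular, a large constant times $K^2/(\varepsilon^2\ln K)$ agents learn in time $O(\ln K/\mu)$. If instead $K\le N=o(K^2/\ln K)$, every symmetric algorithm needs superpolynomial time. At the population size (1), the noise in PPCL's popularity estimates exceeds the initial popularities by a factor of order $\sqrt{\ln(KT)}$. Learning is therefore possible before these estimates become accurate.

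Both bounds concern the effect of one additional supporter on the chance that an arm is selected. An arm with about $N/K$ supporters can pull away if each new supporter multiplies this chance by $1+CK/N$ for a large constant $C$. Anonymous private replies allow only a factor $1+O(\varepsilon\sqrt{\ln(NT)/N})$ on events likely enough to occur before time $T$. We turn this limit into a lower bound for the whole learning process, and we construct a rule that attains it.

*Organization:* Section II reviews earlier work and Section III defines the model. Section IV gives our algorithm. Section V proves the lower bound, the upper bound and (1). Section VI analyzes PPCL, and Section VII concludes.

## II. Related Work

Celis *et al.* [4] and Su *et al.* [3] studied groups that learn the best arm by imitation and individual trials. Chen *et al.* [1] added LDP, and we use their model and perturbation mechanism. Tao *et al.* [5] treated synchronous private learning on general networks. Their regret guarantee assumes more than $K^4/\varepsilon^2$ agents. We know of no earlier lower bound on how the population must grow with $K$ in the model of [1].

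Plurality rules are well studied in distributed consensus [6]. The closest result is the time–sample tradeoff of d'Amore *et al.* [7], who show that $h$-majority is nearly optimal among rules that treat opinions symmetrically. Their samples are noiseless, and polylogarithmic consensus time is possible even with as many opinions as agents. From this literature we take the strategy of tracking the lead of one opinion [6], [7], and the idea of comparing wins with and without ties [8]. Noisy communication has been analyzed for a fixed number of opinions [9], [10]. Our question concerns growing $K$, and the winner must be chosen by the rewards from a balanced start.

Privacy amplification by shuffling is due to [11], [12], and we use the bound of Feldman *et al.* [13]. The observation that amplification also limits local protocols appears in [11]. Our quorum uses an idea of Hellman and Cover [14]: a learner with little memory can trade time for accuracy by acting only on rare, informative observations.

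## III. Problem Definitions and Model

Pulling arm $k\in\{1,\dots,K\}$ gives an independent Bernoulli reward of unknown mean $\varphi_k$. In the analysis the best arm is called arm 1, and an instance has gap at least $\mu$ if $\varphi_1-\varphi_k\ge\mu$ for all $k\ne1$.

There are $N\ge K$ agents with independent Poisson clocks of rate 1. Between ticks, agent $i$ stores only its preferred arm $C_i$. Let $X_k(t)$ be the number of agents that prefer arm $k$ at time $t$. A *state* is a possible value $n=(n_1,\dots,n_K)$ of $X(t)$. As in [1], every arm starts with $\lfloor N/K\rfloor$ or $\lceil N/K\rceil$ supporters. We write $e^k$ for the $k$th unit vector.

*Definition 1 (LDP):* A randomizer $\mathcal M$ is $\varepsilon$-LDP if $\mathbb P(\mathcal M(j)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(k)\in E)$ for all preferences $j,k$ and all events $E$.

As in [1], privacy is required of each reply separately.

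*Definition 2 (Symmetric Algorithm):* An algorithm is symmetric if all agents follow one rule of the following form at every tick.

1. The other $N-1$ agents reply once each, in a hidden, uniformly random order. Each reply is the output of an $\varepsilon$-LDP randomizer applied to the sender's preference. The randomizer may depend on the requester's preference, its coins, and everything it has seen during this tick.
2. The requester pulls at most one arm, at any point during the tick, and finally chooses its new preference.
3. The rule is invariant under relabeling of the arms. That is, let $r^\varphi_{jk}(n)$ be the probability that a requester moves from $j$ to $k$ in state $n$. Then $r^{\sigma\varphi}_{\sigma j,\sigma k}(\sigma n)=r^\varphi_{jk}(n)$ for every permutation $\sigma$.

PPCL uses only the sum of the replies and treats all arms alike, so it is symmetric. Its requester also includes a report of its own, which it can generate with its coins.

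*Definition 3 (Population Size):* $N^*(K,T)$ is the least $N\ge K$ for which some symmetric algorithm satisfies $\mathbb P(X_1(T)=N)\ge2/3$ on every instance with gap at least $\mu$. The algorithm may depend on $N,K,T,\varepsilon,\mu$.

We use a deadline because consensus is not absorbing for PPCL, contrary to what is used in [1, Theorem 1]. Even when all agents prefer arm 1, all perturbed reports can equal $e^2$. If $\varphi_2>0$, the requester then moves to arm 2 with positive probability. Consensus from some time onward thus has probability zero.

Throughout, $\varepsilon$ and $\mu$ are fixed and $K\ge K_0(\varepsilon,\mu)$. Asymptotic notation refers to $K\to\infty$, uniformly in the remaining parameters. We do not optimize constants. Table I lists the main notation.

TABLE I. NOTATION

| Symbol | Meaning |
|---|---|
| $S_k$ | Noisy count of arm $k$ in one poll |
| $h,\ L$ | Quorum and its parameter |
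| $\pi_k,\ \Pi$ | Probability of selecting arm $k$, and $\sum_k\pi_k$ |
| $\rho_k$ | Normalized selection probability $\pi_k/\Pi$ |
| $Z_k,\ Z$ | Lead $n_1-n_k$, and $\min_{k\ne1}Z_k$ |

## IV. Collaborative Learning

Our algorithm is called quorum-plurality collaborative learning (QPCL). Let $0<\varepsilon\le1$ and put

$$p=\frac{e^{\varepsilon/2}}{1+e^{\varepsilon/2}},\qquad q=1-p,\qquad g=p-q.$$

Then $1/2<p<5/8$ and $\varepsilon/5\le g\le\varepsilon/4$.

**Algorithm 1: QPCL with quorum $h$.** When its clock ticks, agent $i$ performs three steps.

1. *Collection:* Every agent $j$, including $i$, flips each bit of $e^{C_j}$ independently with probability $q$ and reports the result. Agent $i$ adds the reports to obtain $(S_1,\dots,S_K)$.
2. *Selection:* If some arm $k$ has $S_k>h$ and $S_k>S_l$ for all $l\ne k$, agent $i$ selects it. Otherwise the tick ends.
3. *Update:* Agent $i$ pulls the selected arm and adopts it if the reward is 1.

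Two unit vectors differ in at most two bits, so each report is LDP with ratio $(p/q)^2=e^\varepsilon$, as in [1, Theorem 2]. QPCL is symmetric and sends the same messages as PPCL.

We use two settings of the quorum.

- *Fast setting:* $L=\ln K$ and $h=-1$, so the quorum is always met.
- *Patient setting:* $C_0\ln N\le L\le N^{1/4}$ and $h=qN+2\sqrt{NL}$.

Here $C_0=10^9$. In both settings we assume

$$N\ge \frac{C_0K^2}{\varepsilon^2L}. \tag{2}$$

It follows in both settings that

$$\ln K\le L\le N^{1/4},\qquad N/K\ge\sqrt{N/L}\ge N^{3/8}. \tag{3}$$

## V. Theoretical Analysis

### A. Lower Bound

This subsection allows any fixed $\varepsilon>0$. Put $\eta=2\sinh(\varepsilon/2)$, which is at most $2\varepsilon$ when $\varepsilon\le1$. We use the following result [13, Theorem 3.1].

*Proposition 1:* Permute $M$ inputs uniformly at random and pass them in turn through $\varepsilon$-LDP randomizers, each of which may depend on earlier outputs. Let $0<\delta<1$ and $M\ge16e^\varepsilon\ln(2/\delta)$. If $P,P'$ are the probabilities of an output event under two input lists that differ in one entry, then $P\le e^bP'+\delta$, where

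$$b=8\tanh(\varepsilon/2)\left(\sqrt{\frac{e^\varepsilon\ln(4/\delta)}{M}}+\frac{e^\varepsilon}{M}\right).$$

The second term in the parentheses is at most the first. Iterating the proposition for lists that differ in at most $d$ entries therefore gives

$$P\le e^{bd}(P'+d\delta),\qquad b\le16\eta\sqrt{\ln(4/\delta)/M}. \tag{4}$$

We first show that, while all arms have few supporters, all changes of preference have comparable probabilities.

*Lemma 1:* Consider a symmetric algorithm and an instance with all qualities in $[1/4,3/4]$. Let $b,\delta$ be as in Proposition 1 with $M=N-1$. Suppose that $4bm\le1$ and $\max_kn_k\le m$. Then

$$r^\varphi_{jk}(n)\le9\,r^\varphi_{j'k'}(n)+17m\delta \tag{5}$$

whenever $j\ne k$, $j'\ne k'$ and $n_j,n_{j'}\ge1$.

*Proof:* Let $\bar r$ denote the transition probabilities when all qualities equal $1/2$. A tick involves at most one reward, so $\bar r/2\le r^\varphi\le3\bar r/2$.

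Choose a permutation $\sigma$ with $\sigma j=j'$ and $\sigma k=k'$ that fixes every arm outside $\{j,k,j',k'\}$. By symmetry, $\bar r_{jk}(n)=\bar r_{j'k'}(\sigma n)$. Remove a requester with preference $j'$ from each of the states $n$ and $\sigma n$. The remaining lists of preferences can be ordered so that they differ in at most $4m$ entries.

When all qualities equal $1/2$, the reward is a fair coin that can be tossed in advance. Condition on it and on the requester's coins, apply (4), and average. This gives

$$\bar r_{jk}(n)=\bar r_{j'k'}(\sigma n)\le e\,\big(\bar r_{j'k'}(n)+4m\delta\big).$$

Since $3e<9$ and $6e<17$, (5) follows. ■

*Theorem 1:* Fix $\varepsilon>0$ and let $K$ be large. Suppose that $1\le T\le\exp(K^{1/4})$ and

$$K\le N\le\frac{10^{-11}K^2}{\eta^2\ln(KT)}.$$

For every symmetric algorithm and every instance with qualities in $[1/4,3/4]$, with probability at least $1-1/N$,

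$$\max_{t\le T}\max_kX_k(t)\le200\left(\frac NK+\ln(NT)\right)=o(N).$$

*Proof:* Put

$$\Lambda=\ln(NT),\qquad \delta=(NT)^{-5},\qquad m=\lceil200(N/K+\Lambda)\rceil.$$

Then $\Lambda\le3\ln(KT)$, $\Lambda^3=o(N)$ and $m=o(N)$. Proposition 1 applies with $M=N-1$, and (4) gives $b\le40\eta\sqrt{\Lambda/N}$. Hence

$$4bm\le33000\,\eta\left(\frac{\sqrt{N\Lambda}}K+\sqrt{\frac{\Lambda^3}N}\right)\le1.$$

Stop the process when some count reaches $m$. Before then, let $B_k$ and $D_k$ be the rates at which $n_k$ increases and decreases. The potential $Y=\sum_k\exp(n_k-m)$ has drift

$$(e-1)\sum_k\exp(n_k-m)\,(B_k-D_k/e). \tag{6}$$

Let $R$ be the largest $r^\varphi_{jk}(n)$ over $j\ne k$ with $n_j\ge1$.

*Case 1 ($R\ge34m\delta$):* By Lemma 1, all these probabilities are at least $R/18$. If $n_k\ge m/2$, then

$$D_k\ge\frac m2(K-1)\frac R{18}\ge\frac{mKR}{72}\ge eNR\ge eB_k,$$

so arm $k$ contributes nothing positive to (6). Since $\sum_kB_k\le N$, the other arms contribute at most $2Ne^{-m/2}$.

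*Case 2 ($R<34m\delta$):* Now $\sum_kB_k\le NKR\le34N^3\delta$, so (6) is at most $68N^3\delta$.

Initially $Y\le Ke^{-m/2}$, and $Y\ge1$ when the process is stopped. By Dynkin's formula, the probability of stopping by time $T$ is at most

$$Ke^{-m/2}+T\big(2Ne^{-m/2}+68N^3\delta\big)\le3(NT)^{-99}+68N^{-2}\le1/N.\quad■$$

### B. Learnability

We now analyze QPCL in either setting, under (2). Given the state, the counts $S_k$ are independent, with

$$S_k\sim\mathrm{Bin}(n_k,p)+\mathrm{Bin}(N-n_k,q),\qquad \mathbb ES_k=qN+gn_k. \tag{7}$$

Hoeffding's inequality gives

$$\mathbb P(|S_k-\mathbb ES_k|\ge y)\le2e^{-2y^2/N}. \tag{8}$$

We use (7) to define the selection probability $\pi_k(n)$ for every $n\in\{0,\dots,N\}^K$, even if the coordinates do not sum to $N$. By stochastic domination, $\pi_k$ is nondecreasing in $n_k$ and nonincreasing in every other coordinate. Together with symmetry, this shows that $n_j\ge n_k$ implies $\pi_j\ge\pi_k$. Put

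$$\Pi=\sum_k\pi_k,\qquad \rho_k=\frac{\pi_k}{\Pi},\qquad H=\frac{\sqrt{NL}}g,\qquad w=N^{1/3}.$$

Let $a=1/9$ in the fast setting and $a=e^{-20L}$ in the patient setting.

*Lemma 2:* Every state satisfies the following.

1. $\Pi\ge a$.
2. $\max_kn_k\le4LN\max_k\rho_k$.
3. If $Z\ge-2w$, then $\rho_1\ge(1-o(1))\max_k\rho_k$.

*Proof:* We first bound the effect of ties. Each bit in $S_k$ has odds at least $q/p$. Counting the ways of changing one zero to a one gives, for $0\le s\le3N/4$,

$$\mathbb P(S_k=s+1)\ge\frac qp\cdot\frac{N-s}{s+1}\,\mathbb P(S_k=s)\ge\frac18\,\mathbb P(S_k=s).$$

Also $\mathbb P(S_k>3N/4)\le e^{-N/32}$, by the one-sided Hoeffding bound. Let $\pi_k^+$ be the probability that $S_k>h$ and $S_k\ge S_l$ for all $l$. Conditioning on the other counts and summing the last display yields

$$\pi_k\ge(\pi_k^+-e^{-N/32})/8. \tag{9}$$

*Part 1.* We have $\sum_k\pi_k^+\ge\mathbb P(\mathrm{Bin}(N,q)>h)$. This probability is 1 in the fast setting. In the patient setting, take $s=\lfloor h\rfloor+1$. The method-of-types bound [15, Section 11.1] and the inequality $\mathrm{KL}(x\|q)\le(x-q)^2/(pq)$ give

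$$\mathbb P(\mathrm{Bin}(N,q)=s)\ge\frac1{N+1}\exp\left(-\frac{(s-qN)^2}{Npq}\right)\ge\frac{e^{-18L}}{N+1},$$

because $pq\ge15/64$. Summing (9) over $k$ proves the claim in both settings.

*Part 2.* Let $j$ maximize $n_j$, so that $\rho_j\ge1/K$. By (2), $H\le LN/K$, which settles the case $n_j<4H$.

Suppose that $n_j\ge4H$. With probability at least $1-2Ke^{-2L}\ge1/2$, every count differs from its mean by less than $gH$. In that case $S_j>h$, and $S_j>S_k$ whenever $n_k\le n_j/2$. At most $2N/n_j$ arms have $n_k>n_j/2$. The numbers $\pi_k^+$ are ordered in the same way as the $n_k$, so $\pi_j^+\ge n_j/(4N)$. By (9),

$$\rho_j\ge\pi_j\ge\frac{n_j}{40N}\ge\frac{n_j}{4LN}.$$

*Part 3.* The counts are a function of the $N$ shuffled reports. Apply (4) with $M=N$ and $\delta=a/N^3$. By (3), $b=O(N^{-3/8})$, so $bw=o(1)$. Exchanging $n_1$ with the largest coordinate $n_j$ changes at most $2w$ preferences. Thus

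$$\pi_j\le e^{2bw}(\pi_1+2wa/N^3).$$

Divide by $\Pi\ge a$ and use $\rho_j\ge1/K\ge1/N$. ■

The next lemma is the main estimate. It bounds from below the benefit that the most popular arm receives from one more supporter.

*Lemma 3:* Suppose that $\sum_kn_k\le N-1$, $n_1=\max_kn_k$ and $\pi_1(n)\le4/5$. Then

$$\pi_1(n+e^1)-\pi_1(n)\ge20\,\Pi(n)/N.$$

*Proof:* Write $S_1=W+\xi$, where $\xi$ is the bit whose mean changes from $q$ to $p$. Let $V=\max\{h,S_2,\dots,S_K\}$, and put $\Psi(s)=\mathbb P(W+s>V)$ for integers $s$. Set $u=\pi_1(n)=p\Psi(0)+q\Psi(1)$, which is positive. Then

$$\Psi(0)\le u\le\Psi(1),\qquad \pi_1(n+e^1)-\pi_1(n)=g\,(\Psi(1)-\Psi(0)). \tag{10}$$

Nonnegative log-concave sequences with interval support are closed under products and convolutions [16]. The distribution function of a sum of independent bits is therefore log-concave. So is

$$\mathbb P(V<s)=\mathbf 1_{\{s>h\}}\prod_{k\ge2}\mathbb P(S_k<s),$$

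and so is $\Psi$, which is its convolution with the law of $-W$.

Let $y=\sqrt{(N/2)\ln(20K/u)}$, and let $E$ be the event that $W,S_2,\dots,S_K$ all lie within $y$ of their means. Hoeffding's inequality gives $\mathbb P(E^c)\le u/10$. On $E$, the variable $V-W$ lies in a fixed interval of length $4y$. Since $\Psi(1)\ge u$, the event $E$ intersects $\{V-W<1\}$. Hence $V-W<4y+1$ on all of $E$. For $s=\lceil4y\rceil+1$ we obtain $\Psi(s)\ge9/10$.

Put $z=\ln(0.9/u)\ge\ln(9/8)$. By log-concavity,

$$\frac{\Psi(0)}{\Psi(1)}\le\left(\frac{\Psi(0)}{\Psi(s)}\right)^{1/s}\le e^{-z/s}.$$

Moreover, $s\le4\sqrt{N(z+2\ln K)}$. Define the increasing function $f(z)=z/\sqrt{z+2\ln K}$. From (10) and $1-e^{-x}\ge\min\{1,x\}/2$, we get

$$\pi_1(n+e^1)-\pi_1(n)\ge\frac{\varepsilon u}{40}\min\left\{1,\frac{f(z)}{\sqrt N}\right\}.$$

Since $\Pi/u\le K$ and $\varepsilon N\ge800K$ by (3), it remains to prove

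$$\varepsilon\sqrt N\,f(z)\ge800\,\Pi/u. \tag{11}$$

*Case 1 ($z\ge L/2$):* Since $L\ge\ln K$, we have $f(z)\ge\sqrt L/4$. By (2), the left side of (11) is at least $\sqrt{C_0}K/4\ge800K$.

*Case 2 ($z<L/2$):* Now $u>0.9e^{-L/2}$, and $f(z)\ge f(\ln(9/8))\ge1/(15\sqrt{\ln K})$.

In the fast setting, $\Pi/u\le2\sqrt K$, while the left side of (11) is at least $\sqrt{C_0}K/(15\ln K)$. Thus (11) holds.

In the patient setting, (8) gives $\pi_k\le2e^{-2L}$ whenever $n_k\le H$. There are at most $N/H$ other arms, and each has $\pi_k\le u$. Therefore

$$\frac\Pi u\le\frac NH+\frac{2Ke^{-2L}}u\le g\sqrt{N/L}+1\le\varepsilon\sqrt{N/L}.$$

Now (11) follows from $L\ge C_0\ln K\ge12000^2\ln K$. ■

*Lemma 4:* In every state with $Z\ge0$, and for every $k\ne1$,

$$\rho_1-\rho_k\ge4\min\{Z/N,\,1/10\}.$$

*Proof:* If $\pi_1>4/5$, then $\rho_1-\rho_k\ge3/5$. Otherwise, put $v=\sum_{l\ne1}\pi_l(n)$ and $n^{(s)}=n-se^1$. For $1\le s\le Z$, monotonicity shows that $n^{(s)}$ satisfies the assumptions of Lemma 3 and that $\Pi(n^{(s)})\ge v$. Summing over $s$ gives

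$$\pi_1(n)-\pi_1(n^{(Z)})\ge20Zv/N.$$

Also $\pi_k(n)\le\pi_k(n^{(Z)})\le\pi_1(n^{(Z)})$. Hence $x=\pi_1(n)-\pi_k(n)$ satisfies $x\ge\theta v$, where $\theta=20\min\{Z/N,1/10\}\le2$. Since $\Pi(n)\le x+2v$,

$$\rho_1-\rho_k\ge\frac x{x+2v}\ge\frac\theta{\theta+2}\ge\frac\theta4.\quad■$$

We next follow the process from its balanced start. The rewards create a lead for arm 1, and Lemma 4 makes that lead grow.

*Lemma 5:* On an instance with gap at least $\mu$, the lead $Z$ reaches $N/10$ by time $\ln(2K)/(a\mu)$ with probability at least $1-N^{-2}$.

*Proof:* Moves from $j$ to $k$ occur at rate $n_j\varphi_k\pi_k$. Consider instead the chain with rates $n_j\varphi_k\rho_k$. It has the same jump chain, and by Lemma 2 the original holding times are at most $1/a$ times as long. It suffices to show that the new chain reaches the target by time $\ln(2K)/\mu$.

Define the barrier

$$\ell(t)=\frac N{16K}(e^{\mu t}-1)-2w,\qquad\text{so that}\qquad \ell'=\mu\left(\ell+2w+\frac N{16K}\right).$$

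It equals $N/10$ at some time $t_1\le\ln(2K)/\mu$. Stop at $t_1$ or when $Z\le\ell(t)$, whichever comes first. Before stopping we have $Z>-2w$, so Lemma 2 gives, for all $k$,

$$\rho_1\ge\frac1{2K},\qquad \rho_k\le(1+o(1))\rho_1,\qquad n_k\le5LN\rho_1. \tag{12}$$

Fix $k\ne1$. The jumps of $Z_k$ have size at most 2, and their total rate is

$$J_k\le N(\rho_1+\rho_k)+n_1+n_k\le11LN\rho_1.$$

With $\Phi=\sum_l\varphi_l\rho_l\le\varphi_1$, the drift of $Z_k$ is

$$A_k=N(\varphi_1\rho_1-\varphi_k\rho_k)-\Phi Z_k\ \ge\ \frac\mu2N\rho_1+\left(\varphi_1-\frac\mu2\right)N(\rho_1-\rho_k)-\Phi Z_k .$$

Suppose that $Z_k\le\ell+w$. If $\ell\ge0$, Lemma 4 gives $N(\rho_1-\rho_k)\ge4\ell$. Since $\varphi_1\ge\mu$, the last two terms then sum to at least $2\varphi_1\ell-\varphi_1(\ell+w)\ge\mu\ell-w$. If $\ell<0$, they sum to at least $-o(N\rho_1)-w$, by (12). In both cases,

$$A_k-\ell'\ge\left(\frac\mu2-o(1)\right)N\rho_1-3w-\frac{\mu N}{16K}\ge\frac\mu4N\rho_1, \tag{13}$$

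where we used $\rho_1\ge1/(2K)$ and $w=o(N/K)$.

Let $\gamma=N^{-3/10}$ and $Y_k=\exp(-\gamma(Z_k-\ell))$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the drift of $Y_k$ is at most

$$\gamma Y_k\,(\ell'-A_k+4\gamma J_k).$$

When $Z_k\le\ell+w$, this is nonpositive by (13), because $\gamma L=o(1)$. Otherwise $Y_k\le e^{-\gamma w}$, and the drift is at most $Ne^{-\gamma w}$, because $\ell'$, $|A_k|$ and $J_k$ are all at most $2N$.

Initially $Z_k\ge-1$, so $Y_k\le e^{-\gamma w}$. If the barrier is hit, then some $Y_k\ge1$. By Dynkin's formula, this happens by time $t_1$ with probability at most

$$K(1+Nt_1)\exp(-N^{1/30})\le N^{-2}.\quad■$$

*Theorem 2:* Fix $\varepsilon,\mu\in(0,1]$, let $K$ be large, and assume (2). On every instance with gap at least $\mu$, with probability at least $1-1/N$, QPCL satisfies

$$X_1(t)=N\quad\text{for all } t\in[\,T_0,\ \exp(\varepsilon^2N/10^4)\,].$$

Here $T_0=12\ln N/\mu$ in the fast setting and $T_0=e^{21L}$ in the patient setting.

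*Proof:* Suppose that $Z\ge N/10$. If every count differs from its mean by less than $gN/20$, then $S_1$ is the unique largest count and $S_1>qN+gN/20>h$. By (8), a tick therefore fails to select arm 1 with probability at most $2K\exp(-\varepsilon^2N/5000)$.

Start from the hitting time in Lemma 5. Until the first such failure, agents move only to arm 1, so $Z$ does not decrease. A failure occurs before time $\exp(\varepsilon^2N/10^4)$ with probability at most

$$2NK\exp(-\varepsilon^2N/10^4)\le N^{-2}.$$

For each agent, ticks at which arm 1 would give a reward occur at rate $\varphi_1\ge\mu$. With probability at least $1-N^{-2}$, every agent has such a tick within a further time $3\ln N/\mu$.

Finally, $(\ln(2K)/a+3\ln N)/\mu\le T_0$ in both settings. The three failure probabilities sum to at most $1/N$. ■

### C. The Optimal Population Size

*Theorem 3:* There are absolute constants $c,C>0$ with the following property. For fixed $\varepsilon\in(0,1]$ and $\mu\in(0,1/2]$, all $K\ge K_0(\varepsilon,\mu)$, and all $\ln^2K\le T\le\exp(K^{1/4})$,

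$$\frac{cK^2}{\varepsilon^2\ln(KT)}\le N^*(K,T)\le\frac{CK^2}{\varepsilon^2\ln(KT)}.$$

*Proof:* The lower bound follows from Theorem 1 with $\varphi=(3/4,1/4,\dots,1/4)$.

For the upper bound, take $N=\lceil64C_0^2K^2/(\varepsilon^2\ln(KT))\rceil$. Then $K\le N\le K^3$ and $T\le\exp(\varepsilon^2N/10^4)$.

If $\ln T\le63C_0\ln K$, the fast setting satisfies (2), and $T_0\le36\ln K/\mu\le T$.

Otherwise, use the patient setting with $L=(\ln T)/21$. Then $C_0\ln N\le L\le N^{1/4}$. Also $\ln(KT)\le22L$, so (2) holds, and $T_0=T$.

In either case Theorem 2 applies. ■

For a fixed $\varepsilon>1$, Theorem 1 and QPCL with privacy parameter 1 give $N^*(K,T)=\Theta(K^2/\ln(KT))$ over the same deadlines, with constants that depend on $\varepsilon$.

## VI. Comparison With PPCL

We finally show that a sharper analysis of PPCL could not give (1). In our notation, PPCL clips each estimate $(S_k/N-q)/g$ to $[0,1]$ and normalizes the results to a distribution $\widehat F$. If $\widehat F_{C_i}<1-1/(2K)$, agent $i$ pulls an arm drawn from $\widehat F$ and adopts it on a reward. We let the agent do nothing if all clipped estimates vanish.

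*Theorem 4:* Fix $\varepsilon\in(0,1]$ and let $K$ be large. Suppose that $K\le N\le K^4/(100\varepsilon^2)$ and that all qualities are at least $1/4$. Then PPCL satisfies $\mathbb P(X_1(t)=N)\le e^{-K/32}$ for every $t\ge1$.

*Proof:* In any state, the unclipped estimates are independent and have nonnegative means. Their standard deviation is $\sqrt{pq}/(g\sqrt N)\ge1/(\varepsilon\sqrt N)$. By the Berry–Esseen theorem, each is at least $1/(\varepsilon\sqrt N)$ with probability at least $1/8$. Clipping preserves this inequality for large $K$.

Thus, with probability at least $1/2$, the inequality holds for at least $K/10$ of the arms $k\ne1$. On this event,

$$\widehat F_1\le\frac1{1+y},\qquad\text{where}\quad y=\frac K{10\varepsilon\sqrt N}\ge\max\left\{\frac1K,\frac KN\right\}.$$

Consequently $\widehat F_1<1-1/(2K)$ and $1-\widehat F_1\ge K/(2N)$.

In every state, each supporter of arm 1 therefore leaves it at rate at least $\beta=K/(16N)$, while each other agent joins it at rate at most 1. The number of agents away from arm 1 stochastically dominates the sum of $N$ independent $\{0,1\}$-valued chains that start at 0, move up at rate $\beta$ and move down at rate 1. At time $t\ge1$, each of these chains equals 1 with probability

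$$\frac\beta{1+\beta}\big(1-e^{-(1+\beta)t}\big)\ge\frac\beta2.$$

Hence $\mathbb P(X_1(t)=N)\le(1-\beta/2)^N\le e^{-K/32}$. ■

In the setting of Theorem 3, QPCL thus uses fewer agents than PPCL by a factor $\Omega(K^2\ln(KT))$, with the same privacy guarantee, message format and stored state.

## VII. Conclusion

For symmetric algorithms with at least $K$ agents, a fixed gap and fixed $\varepsilon\le1$, the population needed for private collaborative learning is $\Theta(K^2/(\varepsilon^2\ln(KT)))$ when $K$ is large and $\ln^2K\le T\le\exp(K^{1/4})$. The perturbation of [1] is already good enough to attain this bound. The improvement comes entirely from how an arm is selected.

Our lower bound does not cover algorithms that use sender identities, an ordering of the arms, or additional memory. The results are also asymptotic, with large constants. Finding the leading constant, and the dependence on a gap that shrinks with $K$, remains open.
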